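\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\TQ}{\mathcal T^{\mathcal Q}}
\newcommand{\TW}{\mathcal T_{\mathcal W}}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Pol}{\mathcal P}
\newcommand{\E}{\mathcal E}
\newcommand{\chd}{\mathcal C}
\newcommand{\Nint}{\mathcal N_{\mathrm{int}}}
\newcommand{\Nlf}{\mathcal N_{\mathrm{leaf}}}
\newcommand{\tR}{t_{\mathsf R}}
\newcommand{\tp}{^{\mathsf T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Sharp Duality Gaps for Hierarchical\\ Information-Theoretic Tree Abstractions}
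\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far apart the hard- and soft-constrained forms of the information-bottleneck tree-abstraction problem can be. Larsson, Maity and Tsiotras gave a criterion for the duality gap to vanish when there is one relevant variable. We allow $m$ relevant variables. For each hierarchy and each source distribution, we prove that the supremum of the gap over all relevant variables and thresholds equals the largest entropy of an abstraction obtained by expanding $m$ paths from the root. For a uniform source on a complete quadtree this is less than $\log_2 m+8/3$ bits at every resolution. The upper bound comes from a rounding algorithm that extends a one-constraint tree-knapsack theorem of Linhares and Swamy. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time lower bound on the optimum is always accurate to $(1-\varepsilon)\log_2m+O(1)$ bits on uniform quadtrees. Furthermore, we show that the earlier criterion can fail when ties occur, that it holds and extends to every $m$ for almost all channels, and that deciding strong duality is NP-hard in general.
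\end{abstract}

\section{Introduction}

An agent with limited memory or bandwidth must decide which parts of its environment deserve a detailed description. The information-bottleneck (IB) principle~\cite{IB} casts this decision as a trade between the rate of a representation and the information it keeps about a relevant variable. The authors of~\cite{Qtree} apply the principle to multi-resolution trees and solve the penalized, or soft-constrained, problem by a dynamic program called Q-tree search. The work in~\cite{Gen} admits several relevant variables, such as the semantic classes of a map. A guarantee on the retained information calls instead for a hard constraint, which leads to the integer programs of~\cite{MILP,LP}.

The two formulations are related by Larsson, Maity and Tsiotras~\cite{LMT}, who show that Q-tree search evaluates the dual function of the hard-constrained problem. Their main theorem~\cite[Theorem~5.4]{LMT} states that, for one relevant variable, strong duality holds exactly when the threshold is one of finitely many values produced by Q-tree search. The theorem gives no estimate of the gap at the remaining thresholds, and it does not treat several constraints.

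Related questions have a long history outside of tree abstraction. The pruning algorithms of~\cite{BFOS,CLG} trace the convex hull of the achievable pairs, and NP-hardness results for constrained pruning appear in~\cite{LSC}. For separable problems, Shapley--Folkman arguments bound the duality gap by the nonconvexity of a few summands~\cite{AE,UB}; in a tree, however, all decisions are coupled through common ancestors. Closest to our work is the theorem of Linhares and Swamy~\cite[Theorem~3.1]{LS} that the linear relaxation of the tree knapsack problem, which has one constraint, can be rounded while losing at most the value of one root-to-leaf path. After the variables are complemented, their theorem gives our upper bound $h_1$ for one relevant variable.

Our contributions are the following. First, for any number $m$ of relevant variables, any hierarchy and any source distribution, we find the exact worst-case duality gap, together with an algorithm that meets all constraints within this excess rate (Theorem~\ref{thm:main}). On a complete quadtree of depth $\ell$, the gap is below $\log_2m+8/3$ bits for a uniform source and at most $\log_2(1+3m\ell)$ bits for any source. The upper bound also applies to classes of encoders other than pruned trees (Theorem~\ref{thm:classes}). Next, we give a $4\times4$ counterexample to the ``only if'' part of~\cite[Theorem~5.4]{LMT}, and we prove that the criterion is valid for almost all channels, in a form that covers every $m$ (Theorem~\ref{thm:zero}). Lastly, we show that deciding strong duality is NP-hard, and that the leading term $\log_2m$ cannot be lowered by any polynomial-time relaxation unless $\mathsf P=\mathsf{NP}$ (Theorems~\ref{thm:decide} and~\ref{thm:hard}).

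\section{Preliminaries}

Logarithms are in base two, and inequalities between vectors hold componentwise. The hierarchy $\TW$ is a finite rooted tree with root $\tR$. Its leaves, of which there are at least two, are the cells of the environment. We write $\V=\Nint(\TW)$ for its interior nodes and $\chd(t)$ for the children of $t$. The source $X$ is a random cell with distribution $p(x)$, and $p(t)$ is the total probability of the cells below $t$. We assume that $p(x)>0$ and that every interior node has at least two children. This loses no generality, since null cells may be deleted and single-child nodes contracted. The relevant variables $Y_1,\dots,Y_m$ have finite alphabets and are specified by channels $p(y_i|x)$. For a binary $Y$ we call $p(Y=1|x)$ the \emph{intensity} of $x$.

An abstraction $\T\in\TQ$ is a pruning of $\TW$. It is determined by its set $\Nint(\T)\subseteq\V$ of expanded nodes, which may be any set closed under taking parents, including the empty set. Let $z_\T\in\{0,1\}^\V$ be the indicator of this set, and let $T$ be the leaf of $\T$ that contains $X$. By the chain rule,
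\begin{equation}
I_X(\T):=I(T;X)=H(T)=c\tp z_\T,\qquad I_{Y_i}(\T):=I(T;Y_i)=g_i\tp z_\T,
\end{equation}
where
\begin{equation}
c_t=\sum_{t'\in\chd(t)}p(t')\log\frac{p(t)}{p(t')}>0,\qquad
[g_i]_t=\sum_{t'\in\chd(t)}p(t')\,\mathrm D_{\mathrm{KL}}\big(p(y_i|t'),p(y_i|t)\big)\ge0 .
\end{equation}
These are the incremental informations $\Delta I_X(t)$ and $\Delta I_{Y_i}(t)$, with the weight $p(t)$ included. Note that $[g_i]_t=0$ exactly when all children of $t$ induce the same law of $Y_i$. We let $G$ be the matrix with rows $g_i\tp$ and put $I_Y(\T)=Gz_\T\in\R^m$. Finally, the polytope
\[
\Pol=\{z\in[0,1]^\V: z_{t'}\le z_t\ \text{ for } t\in\V,\ t'\in\chd(t)\cap\V\}
\]
is the convex hull of the vectors $z_\T$, because its constraint matrix is totally unimodular~\cite[Section~6]{LMT}.

\section{Problem Formulation}

Throughout, the threshold vector $D\in\R^m$ satisfies $0\le D_i\le I(X;Y_i)$, so that $\TW$ is feasible in the \emph{primal problem}
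\begin{equation}\label{eq:primal}
v(D)=\min\{I_X(\T): I_Y(\T)\ge D,\ \T\in\TQ\}.
\end{equation}
For $\beta\in\R^m_+$, the Lagrangian and the dual function are
\begin{equation}\label{eq:dual}
L(\T;\beta)=I_X(\T)+\beta\tp(D-I_Y(\T)),\qquad d(\beta)=\min_{\T\in\TQ}L(\T;\beta).
\end{equation}
The minimization in~\eqref{eq:dual} is the soft-constrained problem. It may equally be taken over $\Pol$, so linear programming duality shows that $d$ attains its maximum and that
\begin{equation}\label{eq:LP}
d^*(D):=\max_{\beta\ge0}d(\beta)=\min\{c\tp z: Gz\ge D,\ z\in\Pol\}.
\end{equation}
Thus $d^*(D)$ is also the least average rate of a random tree that meets the constraints on average. Our object of study is the \emph{duality gap}
\[
\Gamma(D)=v(D)-d^*(D)\ge0 .
\]
Strong duality means that $\Gamma(D)=0$. The setting of~\cite{LMT} is $m=1$.

\section{Tied Nodes and Path Entropy}

In this section we introduce the two quantities in terms of which the gap will be bounded. The first records where the soft-constrained problem has more than one solution. Set $Q(t;\beta)=0$ on cells and, for $t\in\V$,
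\[
\tilde Q(t;\beta)=c_t-[G\tp\beta]_t+\sum_{t'\in\chd(t)}Q(t';\beta),\qquad Q(t;\beta)=\min\{\tilde Q(t;\beta),0\}.
\]
Q-tree search starts at the root and expands each node it reaches for which $\tilde Q<0$. Call its output $\T_\beta^-$, and let $\T_\beta^+$ be the output when the test is $\tilde Q\le0$. The \emph{tied nodes} at $\beta$ are
\[
\F_\beta=\Nint(\T_\beta^+)\setminus\Nint(\T_\beta^-).
\]
Let $\M_\beta$ be the set of minimizers of $L(\cdot\,;\beta)$. The next lemma is a form of the usual optimality argument for pruning~\cite{BFOS,Qtree}.

\begin{lemma}\label{lem:ties}
A tree $\T$ belongs to $\M_\beta$ if and only if $\tilde Q(\cdot\,;\beta)\le0$ on $\Nint(\T)$ and $\tilde Q(\cdot\,;\beta)\ge0$ on $\Nlf(\T)\cap\V$. In particular, $\T^\pm_\beta\in\M_\beta$, and every $\T\in\M_\beta$ satisfies $\Nint(\T^-_\beta)\subseteq\Nint(\T)\subseteq\Nint(\T^+_\beta)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ties}.\end{proof}

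The second quantity measures the cost of a few paths. A \emph{root path} consists of a node of $\V$ and all of its ancestors.

\begin{definition}
The \emph{$m$-path entropy} of $F\subseteq\V$ is
\[
h_m(F)=\max\Big\{\sum_{t\in F\cap(R_1\cup\dots\cup R_m)}c_t:\ R_1,\dots,R_m\text{ are root paths}\Big\},
\]
where the paths need not be distinct. We abbreviate $h_m=h_m(\V)$.
\end{definition}

In words, $h_m$ is the largest entropy of an abstraction that expands only $m$ root paths. It depends on $\TW$ and $p(x)$, and not on the channels.

Given $F$, put $w_t=c_t$ for $t\in F$ and $w_t=0$ otherwise. The \emph{level} of $t\in\V$ is the weight of the heaviest downward path strictly below it:
\begin{equation}\label{eq:rho}
\rho(t)=\max\{w_{t'}+\rho(t'): t'\in\chd(t)\cap\V\},\qquad \max\varnothing=0 .
\end{equation}
The following lemma is the key to the sharp constant.

\begin{lemma}\label{lem:level}
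Let $t_1,\dots,t_n$ be distinct nodes of $F$, and let $A_1,\dots,A_n\subseteq\V$ have at most $m$ elements each. Suppose that, for every $j$, the node $t_j$ maximizes $\rho$ over $A_j$, and each $t_i$ with $i\ge j$ is a member of $A_j$ or a descendant of one. Then $\sum_jc_{t_j}\le h_m(F)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:level}.\end{proof}

The lemma does not say that the nodes $t_j$ lie on $m$ paths. It compares only their total weight with that of the best $m$ paths.

\section{Rounding and the Exact Worst-Case Duality Gap}

\subsection{An Algorithm to Round the Linear Program}

Given $z\in\Pol$, call $t$ \emph{fractional} if $0<z_t<1$. Call it \emph{active} if it is fractional and none of its ancestors is. The ancestors of an active node have value one, distinct active nodes have disjoint subtrees, and every fractional node lies in the subtree of an active node. For an active node $a$, let $B_a$ be the set of nodes $t\in\V$ in its subtree, $a$ included, with $z_t=z_a$.

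\begin{algorithm}[ht]
\caption{Highest-level-first rounding.}\label{alg:round}
\KwData{$z^0\in\Pol$ and a set $F\subseteq\V$ containing its fractional nodes}
\KwResult{the tree $\hat\T$ whose indicator is the final $z$}
$z\leftarrow z^0$; compute $\rho$ from $F$ by~\eqref{eq:rho}\;
\While{$z$ has a fractional node}{
\eIf{more than $m$ nodes are active}{
choose distinct active nodes $a_0,\dots,a_m$\;
find $u=\sum_j\lambda_j\mathbf 1_{B_{a_j}}\ne0$ with $Gu=0$ and $c\tp u\le0$\;
$z\leftarrow z+\theta u$, with $\theta$ as large as $z+\theta u\in\Pol$ allows \tcp*{exchange}
}{
choose an active node $t$ of largest level $\rho(t)$\;
$z_t\leftarrow1$ \tcp*{lift}
}}
\end{algorithm}

Algorithm~\ref{alg:round} has two kinds of step. An exchange preserves all $m$ informations at no cost. It is the $m$-constraint form of the perturbation in~\cite[Lemma~3.2]{LS}. A lift pays for the expansion of one node. With one constraint there is only one candidate for each lift. With several, an order must be chosen. Accounting depth by depth would charge the $m$ heaviest nodes of each depth, and this total can exceed $h_m$. We instead borrow the highest-level-first rule from the scheduling of tree-structured tasks on $m$ machines~\cite{Hu,MC}, which makes Lemma~\ref{lem:level} applicable.

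\begin{proposition}\label{prop:round}
Algorithm~\ref{alg:round} stops after at most $2|F|$ steps, each using $O(m|\V|+m^3)$ arithmetic operations. Its output agrees with $z^0$ outside $F$ and satisfies
\[
I_Y(\hat\T)\ge Gz^0,\qquad I_X(\hat\T)\le c\tp z^0+h_m(F).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

The proof uses only that $c$ and $G$ are nonnegative. The proposition therefore holds for every tree knapsack problem with $m$ constraints and nonnegative data.

\subsection{The Size of the Gap}

To show that this loss cannot be avoided, we need channels whose information sits at a single node.

\begin{lemma}\label{lem:local}
For every $t\in\V$ and every finite alphabet with at least two letters, there is a strictly positive channel $p(y|x)$ such that $\Delta I_Y(t)>0$ and $\Delta I_Y(s)=0$ for all $s\in\V\setminus\{t\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

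We can now state the main result.

\begin{theorem}\label{thm:main}
Fix a hierarchy $\TW$, a source distribution $p(x)$ and an integer $m\ge1$.
\begin{enumerate}
\item[(i)] For any channels and thresholds, let $\beta$ be dual optimal and let $z^0$ solve the linear program~\eqref{eq:LP}. Then Algorithm~\ref{alg:round} can be run with $F=\F_\beta$, its output $\hat\T$ is primal feasible, and
\[
\Gamma(D)\le I_X(\hat\T)-d^*(D)\le h_m(\F_\beta)\le h_m .
\]
\item[(ii)] There are binary $Y_1,\dots,Y_m$ such that, for every $\alpha\in(0,1)$, the thresholds $D_i=\alpha I(X;Y_i)$ give $\Gamma(D)=(1-\alpha)h_m$.
\end{enumerate}
Consequently, the supremum of $\Gamma(D)$ over all channels and thresholds equals $h_m$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Part (i) contains the ``if'' direction of~\cite[Theorem~5.4]{LMT}. Indeed, let $m=1$ and let $D$ be the information of the tree that Q-tree search returns on some open interval of $\beta$. Then $d$ is constant, hence maximal, on that interval. For $\beta$ in the interval, all members of $\M_\beta$ have information $D$ and therefore the same rate. Since $c>0$, this forces $\F_\beta=\varnothing$, and so $\Gamma(D)=0$.

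On regular grids the worst case has a closed form.

\begin{corollary}\label{cor:grid}
Let $\TW$ be the complete $b$-ary tree of depth $\ell$.
\begin{enumerate}
\item[(i)] For the uniform source, the supremum of the gap is
\[
h_m=\log b\,\sum_{k=0}^{\ell-1}\min\{1,mb^{-k}\}.
\]
For $b=4$ this is less than $\log m+8/3$, and it tends to that value as $\ell\to\infty$ when $m$ is a power of four.
\item[(ii)] If the source may also vary, the supremum of the gap is
\[
\log\Big(1+(b-1)\sum_{k=0}^{\ell-1}\min\{m,b^k\}\Big).
\]
\item[(iii)] For $b=4$ and the uniform source, if $\beta$ is dual optimal and all leaves of $\T^-_\beta$ have depth at least $k$, then $\Gamma(D)\le\frac83m4^{-k}$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:grid}.\end{proof}

\subsection{Other Classes of Encoders}

The upper bound does not require the encoders to be prunings of $\TW$. A \emph{hierarchical class} assigns to each node $t$ a nonempty family $\E_t$ of partitions of the cells below $t$, subject to two conditions for $t\in\V$. Restricting a member of $\E_t$ to a child $t'$ must give a member of $\E_{t'}$. Conversely, the union of one member of $\E_{t'}$ for each child $t'$ must belong to $\E_t$. Partitions of a grid into axis-parallel rectangles are one example. The class of all partitions is another, and it gives the deterministic IB problem~\cite{SS,TTC}.

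\begin{theorem}\label{thm:classes}
Replace $\TQ$ in~\eqref{eq:primal} and~\eqref{eq:dual} by the family $\E_{\tR}$ of a hierarchical class, with $T$ the block that contains $X$. Then $\Gamma(D)\le h_m$. For the class of all partitions, $\Gamma(D)\le\log m+3$ for every finite source.
\end{theorem}
\begin{proof}See Appendix~\ref{app:classes}.\end{proof}

We do not claim that these bounds are sharp for classes other than pruned trees.

\section{Strong Duality and Computational Limits}

\subsection{When the Gap Vanishes}

In our notation, \cite[Theorem~5.4]{LMT} asserts for $m=1$ that $\Gamma(D)=0$ if and only if $D=I_Y(\T^-_\beta)$ for some $\beta\ge0$. The proof of necessity infers that two trees with equal Lagrangian values retain equal information. This step fails at a tie, as the following example shows.

Take a $4\times4$ grid whose quadrants have probabilities $\frac14,\frac14,\frac18,\frac38$, each spread evenly over its cells. The first quadrant has intensity $0$ and the second has intensity $1$. The other two each have intensities $\frac14,\frac14,\frac34,\frac34$. Put $\kappa=1-H(\frac14,\frac34)\approx0.189$. The root has $c_{\tR}<2$ and $\Delta I_Y(\tR)=\frac12$, while each mixed quadrant $t$ has $c_t=2p(t)$ and $\Delta I_Y(t)=\kappa p(t)$. The output of Q-tree search thus changes at $\beta=2c_{\tR}<4$ and at $\beta=2/\kappa>10$, and it retains $0$, $\frac12$ or $\frac12+\frac\kappa2$ bits. At $\beta=2/\kappa$, expanding the root and just one mixed quadrant also minimizes the Lagrangian. Strong duality therefore holds at both $D=\frac12+\frac\kappa8$ and $D=\frac12+\frac{3\kappa}8$. Breaking the tie in a fixed order would still miss one of these two values.

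Call a pair $(\T,\beta)$ \emph{complementary} if $I_{Y_i}(\T)\ge D_i$ for all $i$, with equality whenever $\beta_i>0$. Part (i) below is the classical optimality condition~\cite{Geo}, in which $\M_\beta$ is described by Lemma~\ref{lem:ties}. Part (ii) shows that the criterion of~\cite{LMT} fails only on a null set of channels, and extends it to every $m$.

\begin{theorem}\label{thm:zero}
Fix $\TW$, $p(x)$ and $m$ finite alphabets with at least two letters each.
\begin{enumerate}
\item[(i)] For all channels, all $D$ and every dual optimal $\beta$, we have $\Gamma(D)=0$ if and only if $(\T,\beta)$ is complementary for some $\T\in\M_\beta$.
\item[(ii)] For Lebesgue-almost every choice of the $m$ channels, the following are equivalent for all $D$:
\begin{enumerate}
\item[(a)] $\Gamma(D)=0$;
\item[(b)] $(\T^-_\beta,\beta)$ is complementary for some $\beta\ge0$;
\item[(c)] $\F_\beta=\varnothing$ for some dual optimal $\beta$.
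\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:zero}.\end{proof}

By (c), for almost all channels the bound $h_m(\F_\beta)$, minimized over dual optimal $\beta$, vanishes exactly when the gap does. On the exceptional channels, no efficient test can replace the criterion unless $\mathsf P=\mathsf{NP}$.

\begin{theorem}\label{thm:decide}
Deciding whether $\Gamma(D)=0$ is NP-hard. This holds for complete quadtrees and one binary relevant variable with intensities in $\{0,\frac12,1\}$, when $p(x)$ and $D$ are rational numbers written in binary.
\end{theorem}
\begin{proof}See Appendix~\ref{app:decide}.\end{proof}

\subsection{Optimality of the Dual Bound among Efficient Methods}

When the increments are rational, $d^*(D)$ is computable in polynomial time. On uniform quadtrees it lies within $\log m+8/3$ bits of $v(D)$. One may ask whether cutting planes or semidefinite relaxations could do substantially better. To answer this we use a theorem of Dinur, Guruswami, Khot and Regev, in the unweighted form recorded in~\cite[Theorem~5]{GL}.

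\begin{theorem}[\cite{DGKR}]\label{thm:DGKR}
For every integer $r\ge3$ and every $\delta>0$, it is NP-hard to distinguish $r$-uniform hypergraphs on $n$ vertices that have a vertex cover of size at most $(1+\delta)n/(r-1)$ from those in which every vertex cover has size at least $(1-\delta)n$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1)$ and $C\ge0$. Consider instances on complete quadtrees with a uniform source, binary relevant variables, and rational increments and thresholds, where $m$ is part of the input. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm returns, on every such instance, a number $\hat v$ with
\[
\hat v\le v(D)\le\hat v+(1-\varepsilon)\log m+C .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\section{Worked Example \& Discussion}

Consider the uniform source on a $2^\ell\times2^\ell$ checkerboard of intensities $0$ and $1$, so that $I(X;Y)=1$. Each node of depth $\ell-1$ carries $4^{1-\ell}$ bits about $Y$, and the other nodes carry none. By induction, $Q(t;\beta)=4^{-k}\min\{0,2(\ell-k)-\beta\}$ at depth $k<\ell$, whence $d^*(D)=2\ell D$. A feasible tree must expand at least $\lceil4^kD\rceil$ nodes at depth $k$, and expanding the first $\lceil4^kD\rceil$ of them in depth-first order is feasible. Therefore
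\[
v(D)=2\sum_{k=0}^{\ell-1}4^{-k}\lceil4^kD\rceil .
\]
For a $128\times128$ grid, these formulas give the following values in bits.
\begin{center}
\begin{tabular}{c|cccc}
$D$ & $1/100$ & $1/10$ & $1/3$ & $3/4$\\\hline
$d^*(D)$ & 0.140 & 1.400 & 4.667 & 10.500\\
$v(D)$ & 2.721 & 3.573 & 6.444 & 11.000\\
$\Gamma(D)$ & 2.581 & 2.173 & 1.778 & 0.500
\end{tabular}
\end{center}
In~\cite{LMT}, feasibility is restored by raising $\beta$ past a phase transition. Here that procedure returns the full tree, of rate $2\ell=14$, for every $D>0$, so its excess rate grows linearly with $\ell$ at any fixed $D<1$. The excess of Algorithm~\ref{alg:round} stays below $8/3$ bits.

The logarithmic growth in $m$ is not confined to small values of the fraction $\alpha$ in Theorem~\ref{thm:main}. Let $m=4^j$ with $j<\ell$. Let $Y_i$ be the checkerboard inside the $i$th node of depth $j$, with intensity $\frac12$ elsewhere, and take $D_i=\frac13I(X;Y_i)$. The vector $z\equiv\frac13$ is feasible in~\eqref{eq:LP}, and the $m$ constraints sum to the single constraint above with $D=\frac13$. Hence $d^*(D)=2\ell/3$. A feasible tree pays $2j$ bits to reach the $m$ blocks and then solves a checkerboard problem in each. This gives $\Gamma(D)=\frac23\log m+\frac{16}9(1-4^{j-\ell})$.

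\section{Conclusions}

We have shown that the worst-case duality gap of the IB tree problem with $m$ relevant variables is exactly the $m$-path entropy of the source. A feasible tree within this margin is obtained by rounding one linear program. For uniform quadtrees the margin is below $\log m+8/3$ bits, and its leading term is optimal among polynomial-time methods unless $\mathsf P=\mathsf{NP}$. For almost all channels, Q-tree search identifies every threshold at which the gap vanishes, whereas for arbitrary channels recognizing these thresholds is NP-hard.

\appendix

\section{Proof of Lemma~\ref{lem:ties}}\label{app:ties}

We suppress $\beta$ in $Q$ and $\tilde Q$. For $t\in\V$,
\[
c_t-[G\tp\beta]_t=\max\{\tilde Q(t),0\}+Q(t)-\sum_{t'\in\chd(t)}Q(t').
\]
Summing over $\Nint(\T)$ and telescoping gives
\[
L(\T;\beta)=\beta\tp D+Q(\tR)+\sum_{t\in\Nint(\T)}\max\{\tilde Q(t),0\}+\sum_{t\in\Nlf(\T)}(-Q(t)).
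\]
Both sums are nonnegative, and they vanish exactly under the stated sign conditions. The trees $\T^\pm_\beta$ satisfy these conditions, so the conditions characterize $\M_\beta$. Thus a minimizer expands every node it reaches with $\tilde Q<0$ and no node with $\tilde Q>0$. The inclusions follow by induction from the root. \qed

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}

Assign to $t\in\V$ the interval $J_t=(\rho(t),\rho(t)+w_t]$, of length $w_t$. For $\tau>0$ let $N(\tau)=|\{t\in\V:\tau\in J_t\}|$. We prove that
\begin{equation}\label{eq:sandwich}
\sum_jc_{t_j}\le\int_0^\infty\min\{m,N(\tau)\}\,d\tau\le h_m(F).
\end{equation}

For the first inequality, fix $\tau$ and suppose that some $J_{t_j}$ contains it. Take the least such $j$. Then $\rho(a)\le\rho(t_j)<\tau$ for all $a\in A_j$. If $s\in\V$ is a strict descendant of some $a\in A_j$, then~\eqref{eq:rho} gives $\rho(s)+w_s\le\rho(a)<\tau$, so $\tau\notin J_s$. Hence every $t_i$ with $\tau\in J_{t_i}$ belongs to $A_j$. It follows that at most $\min\{m,N(\tau)\}$ of the intervals $J_{t_i}$ contain $\tau$. Since $J_{t_i}$ has length $c_{t_i}$, integration over $\tau$ gives the claim.

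For the second inequality, link each node that has children in $\V$ to one child attaining the maximum in~\eqref{eq:rho}. The links partition $\V$ into downward chains, each ending at a node with no children in $\V$, which has level zero. Let $W_1\ge W_2\ge\cdots$ be the $w$-weights of the chains, padded with zeros. If $t$ is linked to $t'$, then the lower endpoint of $J_t$ is the upper endpoint of $J_{t'}$. The intervals of the $i$th chain therefore partition $(0,W_i]$. Thus $N(\tau)=|\{i:W_i\ge\tau\}|$, and the integral in~\eqref{eq:sandwich} equals $W_1+\dots+W_m$. The chains are disjoint and each lies in a root path, so this sum is at most $h_m(F)$. \qed

\section{Proof of Proposition~\ref{prop:round}}\label{app:round}

\emph{The steps are well defined.} The $m+1$ vectors $G\mathbf 1_{B_{a_j}}\in\R^m$ are linearly dependent, and the sets $B_{a_j}$ are disjoint and nonempty. Hence there is a nonzero $u$ of the required form with $Gu=0$, and its sign can be chosen so that $c\tp u\le0$.

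Every inequality of $\Pol$ that is tight at $z$ remains tight along $z+\theta u$. Indeed, $u$ vanishes on nodes of value $0$ or $1$. Moreover, a parent and child of equal value either lie in the same $B_{a_j}$ or both lie outside all of these sets, because the parent of $a_j$, if there is one, has value $1\neq z_{a_j}$. So the maximal $\theta$ is positive. It is finite because $\Pol$ is bounded, and at this $\theta$ a new inequality becomes tight. A lift also keeps $z$ in $\Pol$, since the ancestors of the lifted node have value one. Neither step changes a coordinate that is already integral.

\emph{Termination.} Let $\Phi$ be the number of fractional nodes plus the number of parent--child pairs of fractional nodes with unequal values. Initially $\Phi\le2|F|$. By the above, neither count ever increases. A lift lowers the first count. An exchange either makes a fractional node integral, or else equalizes a pair of fractional nodes. Each step therefore lowers $\Phi$, and there are at most $2|F|$ steps. A step needs a constant number of passes over $\V$ and $G$, and at most one $m\times(m+1)$ linear system.

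\emph{Information and rate.} Exchanges preserve $Gz$, and lifts do not decrease it because $G\ge0$. Exchanges do not increase $c\tp z$, and a lift at $t$ increases it by at most $c_t$. Let $t_1,\dots,t_n$ be the lifted nodes in order, and let $A_j$ be the active set just before the $j$th lift. The $t_j$ are distinct members of $F$, we have $|A_j|\le m$, and $t_j$ maximizes $\rho$ over $A_j$. For $i\ge j$, the node $t_i$ is fractional just before the $j$th lift, because integral coordinates never change. Hence it lies in the subtree of a member of $A_j$. Lemma~\ref{lem:level} now bounds the total increase by $h_m(F)$. \qed

\section{Proofs of Lemma~\ref{lem:local} and Theorem~\ref{thm:main}}\label{app:main}

For the lemma, choose distinct children $t',t''$ of $t$. Let $f(x)$ equal $p(t'')$ on the cells of $t'$, equal $-p(t')$ on the cells of $t''$, and vanish elsewhere. Then $|f|<1$. On an alphabet of $n$ letters, give two letters the conditional probabilities $(1\pm f(x))/n$ and every other letter probability $1/n$. The law of $Y$ at a node $s$ determines, and is determined by, the conditional mean of $f$ on $s$. This mean is zero unless $s$ lies in the subtree of $t'$ or of $t''$, and $f$ is constant on each of those subtrees. So $t$ is the only node whose children induce different laws, which proves the lemma.

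For part (i) of the theorem, write $z^0$ as a convex combination of vectors $z_\T$ with positive coefficients. The corresponding average of $L(\T;\beta)$ is
\[
c\tp z^0+\beta\tp(D-Gz^0)\le c\tp z^0=d(\beta).
\]
Since $d(\beta)$ is the minimum of $L(\cdot\,;\beta)$, every tree in the combination belongs to $\M_\beta$. By Lemma~\ref{lem:ties}, $z^0$ equals one on $\Nint(\T^-_\beta)$ and zero outside $\Nint(\T^+_\beta)$. Its fractional nodes thus lie in $\F_\beta$. Proposition~\ref{prop:round} gives $I_Y(\hat\T)\ge D$ and $v(D)\le I_X(\hat\T)\le d^*(D)+h_m(\F_\beta)$.

For part (ii), let $R_1,\dots,R_m$ attain $h_m$, let $R$ be their union, and let $s_i$ be the deepest node of $R_i$. Take for $Y_i$ the binary variable of Lemma~\ref{lem:local} at $s_i$. The $i$th constraint then reads $z_{s_i}\ge\alpha$. A point of $\Pol$ is therefore feasible exactly when $z\ge\alpha\mathbf 1_R$. Both $\alpha\mathbf 1_R$ and $\mathbf 1_R$ belong to $\Pol$, so $d^*(D)=\alpha h_m$ and $v(D)=h_m$. \qed

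\section{Proof of Corollary~\ref{cor:grid}}\label{app:grid}

A union of $m$ root paths has at most $\min\{m,b^k\}$ nodes at depth $k$. Equality holds for all $k<\ell$ at once if, for $i=0,\dots,m-1$, the $i$th path follows the base-$b$ digits of $i$, least significant first, down to depth $\ell-1$. Let $\T^*$ be the tree that expands these paths.

For the uniform source, $c_t=b^{-k}\log b$ at depth $k$, which gives the formula in (i). Let $b=4$ and write $m=4^j\theta$ with $1\le\theta<4$. As $\ell\to\infty$, the formula increases strictly to
\[
2(j+1+\theta/3)=\log m+\big(2+2\theta/3-\log\theta\big).
\]
The bracket is convex in $\theta$ and equals $8/3$ at $\theta=1$ and at $\theta=4$. This proves (i).

A tree with $n$ expanded nodes has $1+(b-1)n$ leaves, so for every source $h_m$ is at most the expression in (ii). A source that makes the leaves of $\T^*$ equally likely attains it, and Theorem~\ref{thm:main} yields (ii).

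Under the hypothesis of (iii), all tied nodes have depth at least $k$. Hence $h_m(\F_\beta)\le m\sum_{i\ge k}2\cdot4^{-i}=\frac83m4^{-k}$. \qed

\section{Proof of Theorem~\ref{thm:classes}}\label{app:classes}

For $\pi\in\E_t$, let $\pi(X)$ be the block that contains $X$. Define
\[
\Psi_t(\pi)=p(t)\Big(H(\pi(X)\mid t),\ I(\pi(X);Y_1\mid t),\dots,I(\pi(X);Y_m\mid t)\Big),
\]
where the conditioning is on the event that $X$ lies below $t$. Put $e_t=(c_t,[g_1]_t,\dots,[g_m]_t)$. By the chain rule, the common refinement of $\pi$ and the partition into children has vector
\begin{equation}\label{eq:refine}
e_t+\sum_{t'\in\chd(t)}\Psi_{t'}(\pi|_{t'}).
\end{equation}
By subadditivity of entropy, the first coordinate of~\eqref{eq:refine} exceeds that of $\Psi_t(\pi)$ by at most $c_t$. By data processing, its other coordinates are at least those of $\Psi_t(\pi)$.

A \emph{state} is a tree $\T\in\TQ$ together with a distribution $\mu_t$ on $\E_t$ for each leaf $t$ of $\T$. Its \emph{value} is
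\[
\sum_{s\in\Nint(\T)}e_s+\sum_{t\in\Nlf(\T)}\mathbb E_{\mu_t}\Psi_t .
\]
Call a leaf active if $\mu_t$ is not a point mass. Active leaves lie in $\V$, since a single cell has only one partition. By linear programming duality, there is a state on the root tree whose value has first coordinate $d^*(D)$ and remaining coordinates at least $D$. Starting there, repeat the following steps while some leaf is active.

If more than $m$ leaves are active, select $m+1$ of them and two partitions in the support at each. At the $j$th selected leaf, move mass $\theta\lambda_j$ from one partition to the other. Choose $\lambda\ne0$ so that the last $m$ coordinates of the value are unchanged and the first does not increase, and raise $\theta$ until some support shrinks.

Otherwise, expand an active leaf $t$ of largest level, with levels computed for $F=\V$. Give each child $t'$ the law of $\pi|_{t'}$ under $\mu_t$. By~\eqref{eq:refine}, the first coordinate rises by at most $c_t$ and the others do not fall.

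There are at most $|\V|$ expansions, and the total support size decreases between them, so the process stops. The union of the partitions at the final leaves belongs to $\E_{\tR}$. By the chain rule, its vector $\Psi_{\tR}$ is the final value, so it is feasible. An inactive leaf is never altered. Lemma~\ref{lem:level} therefore applies to the expanded nodes, with $A_j$ the active set before the $j$th expansion, and gives $\Gamma(D)\le h_m$.

The class of all partitions is hierarchical for every hierarchy, so we are free to choose one. We use the construction of Gilbert and Moore~\cite{GM}. Lay out the cells as consecutive subintervals of $[0,1)$ of lengths $p(x)$. Each half-open dyadic interval defines the set of cells whose midpoints it contains, and the distinct nonempty sets so obtained form a binary hierarchy. Label an interior node $t$ by the largest $k$ such that its midpoints lie in one dyadic interval of length $2^{-k}$. Its two extreme midpoints are at least $p(t)/2$ apart, so $c_t\le p(t)\le2^{1-k}$. Labels increase strictly along a root path, and nodes with equal labels are disjoint. Writing $2m=2^j\theta$ with $1\le\theta<2$, we obtain
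\[
h_m\le\sum_{k\ge0}\min\{1,m2^{1-k}\}=j+1+\theta\le\log m+3,
\]
where we used $\theta\le1+\log\theta$ on $[1,2]$. \qed

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

For a feasible tree $\T$ and any $\beta\ge0$,
\[
I_X(\T)-d(\beta)=\big[L(\T;\beta)-d(\beta)\big]+\beta\tp(I_Y(\T)-D),
\]
and both terms on the right are nonnegative. This proves (i), and it shows that (b) implies (a). Theorem~\ref{thm:main} shows that (c) implies (a). It remains to derive (b) and (c) from (a) outside a null set of channels.

\emph{The null set.} Let $U\ne\{0\}$ be a subspace of $\R^\V$ spanned by differences of tree indicators, and let $S\subseteq\{1,\dots,m\}$. There are finitely many pairs $(U,S)$. Regard $c$ and the $g_i$ as linear functionals on $U$, and consider the following properties.
\begin{enumerate}
\item[(G1)] If $\dim U\le|S|$, then the $g_i$ with $i\in S$ span the dual space of $U$.
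\item[(G2)] If $\dim U>|S|$ and $c$ is nonzero on $U$, then $c$ and the $g_i$ with $i\in S$ are linearly independent on $U$.
\end{enumerate}
Each conclusion says that the matrix of these functionals, evaluated on a basis of $U$, has full rank. Under the corresponding hypothesis this is true for some real vectors $g_i$, so some maximal minor is not identically zero. The minor is linear in each $g_i$ that it involves. It is therefore nonzero for some choice in which every $g_i$ is a coordinate vector. By Lemma~\ref{lem:local}, positive multiples of these vectors arise from strictly positive channels. The minor is thus a nonzero real-analytic function on the connected, relatively open set of strictly positive channels, and its zero set is null. Channels with a zero entry also form a null set. Hence almost all channels satisfy (G1) and (G2) for every $(U,S)$. Fix such channels.

\emph{Removing the tie.} Suppose that $\Gamma(D)=0$. By (i), there are a dual optimal $\beta$ and a tree $\T\in\M_\beta$ with $(\T,\beta)$ complementary. If $\M_\beta=\{\T\}$, then (b) and (c) hold. Otherwise let $S=\{i:\beta_i>0\}$, and let $U$ be spanned by the vectors $z_{\T'}-z_\T$ with $\T'\in\M_\beta$. On $U$ we have $c=\sum_{i\in S}\beta_ig_i$. Also $c$ is nonzero on $U$, because $U$ contains $\mathbf 1_{\F_\beta}\neq0$ and $c>0$. So (G2) forces $\dim U\le|S|$.

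Let $\phi=2z_\T-\mathbf 1$, so that $\phi\tp(z_{\T'}-z_\T)<0$ for every $\T'\ne\T$. By (G1), there is a vector $\gamma$ supported on $S$ such that $G\tp\gamma$ and $\phi$ agree on $U$. Put $\beta'=\beta+\eta\gamma$ with $\eta>0$. For $\T'\in\M_\beta\setminus\{\T\}$,
\[
L(\T';\beta')-L(\T;\beta')=-\eta\,\phi\tp(z_{\T'}-z_\T)>0 .
\]
For small $\eta$, the trees outside $\M_\beta$ remain strictly worse than $\T$, and $\beta'$ is nonnegative with support $S$. Then $\M_{\beta'}=\{\T\}$ and $(\T,\beta')$ is complementary. In particular $d(\beta')=I_X(\T)\ge v(D)$, so $\beta'$ is dual optimal. Both (b) and (c) hold at $\beta'$. \qed

\section{Proof of Theorem~\ref{thm:decide}}\label{app:decide}

We reduce from the NP-complete problem \textsc{Subset Sum}~\cite{GJ}: given positive integers $a_1,\dots,a_n$ and $K$, decide whether some subset of the $a_i$ sums to $K$. By appending one or more copies of $K+1$, we may assume that $n=4^k$ and $K<A:=\sum_ia_i$. Put $q=1/(12n)$.

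Take the complete quadtree of depth $k+2$. Its nodes $u_1,\dots,u_n$ at depth $k$ each have probability $1/n$. The children of $u_i$ have probabilities
\[
\frac1{4n},\qquad\frac1{4n},\qquad\frac{2-a_i/A}{4n},\qquad\frac{a_i/A}{4n}.
\]
The first three are divided evenly among their cells and have constant intensities $0$, $1$ and $\frac12$. The fourth, called $s_i$, is divided in proportions $q,q,\frac12-q,\frac12-q$, with intensities $0,1,\frac12,\frac12$. Each $u_i$ and each $s_i$ has mean intensity $\frac12$. The only nonzero increments of $Y$-information are therefore
\[
\Delta I_Y(u_i)=\frac1{2n},\qquad \Delta I_Y(s_i)=2q\,p(s_i)=\frac{q\,a_i}{2nA}.
\]
Set $D=\frac12+qK/(2nA)$. The instance is rational and has polynomial size.

Let $\beta=H(q,q,\frac12-q,\frac12-q)/(2q)$. Then $\beta\ge6n$ and $c_{s_i}=\beta\Delta I_Y(s_i)$. If a tree does not expand $u_i$, adding the root path of $u_i$ raises $I_X$ by less than $\sum_{j\ge0}2\cdot4^{-j}=8/3$ and raises $\beta I_Y$ by at least $3$. So every member of $\M_\beta$ expands all the $u_i$. Given this, expanding $s_i$ leaves the Lagrangian unchanged, while expanding any other child of $u_i$ increases it. Hence $\M_\beta$ consists of one tree $\T_S$ for each $S\subseteq\{1,\dots,n\}$, and
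\[
I_Y(\T_S)=\frac12+\frac q{2nA}\sum_{i\in S}a_i .
\]
Since $0<K<A$, one of these trees has information below $D$ and another has information above $D$. Their Lagrangians are affine functions of the multiplier that bound $d$ from above, touch it at $\beta$, and have slopes of opposite signs. So $\beta$ is dual optimal. By Theorem~\ref{thm:zero}(i), $\Gamma(D)=0$ if and only if $\sum_{i\in S}a_i=K$ for some $S$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Put $\delta=\varepsilon/6$. Fix an integer $r\ge3$ with $(1+\delta)/(r-1)\le\delta$, and an integer $\sigma\ge r/\delta$ with $2\delta\sigma>C$. Consider an $r$-uniform hypergraph with $n$ vertices and edge set $E\ne\varnothing$. Let $k\ge1$ be the least integer with $4^k\ge n/\delta$, and put $\Lambda=\sigma k$. Take the uniform source on the complete quadtree of depth $\Lambda+1$. It has at most $4(4n/\delta)^\sigma$ cells.

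Assign to each vertex $\lfloor4^k/n\rfloor$ nodes of depth $k$, with no node assigned twice. Below the nodes of a vertex $u$ lie $M=\lfloor4^k/n\rfloor4^{\Lambda-k}$ nodes of depth $\Lambda$, which we list as $t(u,1),\dots,t(u,M)$. By the choice of $k$,
\[
(1-\delta)4^\Lambda\le nM\le4^\Lambda .
\]
For each $e\in E$ and $1\le j\le M$, define a binary variable $Y_{e,j}$ as follows. For every $u\in e$, the four cells of $t(u,j)$ have intensities $0,0,1,1$. All other cells have intensity $\frac12$. The increment of $Y_{e,j}$ is $4^{-\Lambda}$ at these $r$ nodes and zero elsewhere. Give each variable the threshold $4^{-\Lambda}$. A tree is then feasible if and only if, for every $j$, the set $\{u:t(u,j)\text{ is expanded}\}$ is a vertex cover. The instance has polynomial size, and $m=|E|M\le4^{rk+\Lambda}$ gives $\log m\le2\Lambda(1+\delta)$.

Suppose that there is a cover of size at most $\delta n$. Expand all nodes of depth less than $k$, and fully expand the nodes assigned to the cover. The latter have total probability at most $\delta$. The resulting tree is feasible, so
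\[
v(D)\le2k+2\delta(\Lambda-k+1)\le4\delta\Lambda .
\]

Suppose instead that every cover has size at least $(1-\delta)n$. A feasible tree then expands at least $(1-\delta)nM\ge(1-\delta)^24^\Lambda$ nodes at depth $\Lambda$. It also expands their ancestors, so at each depth $0,\dots,\Lambda$ its expanded nodes have total probability at least $(1-\delta)^2$. Hence
\[
v(D)\ge2\Lambda(1-2\delta).
\]

The permitted error satisfies
\[
(1-\varepsilon)\log m+C<2\Lambda(1-6\delta)(1+\delta)+2\delta\Lambda\le2\Lambda(1-4\delta).
\]
Thus $\hat v\le4\delta\Lambda$ in the first case and $\hat v>4\delta\Lambda$ in the second. An algorithm as in the statement would distinguish the two cases of Theorem~\ref{thm:DGKR}. \qed

\end{document}
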